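# A Short Proof of the Recovery Bound for Individualized Multilayer Tensor Learning, with a Correction to Its Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This note concerns the tensor recovery bound of Tang, Bi and Qu (2019, Theorem 1) for multimodality imaging data. We prove the inequality by counting monomials and applying the Cauchy–Schwarz inequality once. The proof uses no covering numbers, chaining or union bound, and it needs neither bounded nor identifiable parameters. It also exposes a necessary correction. In the stated rate $\varepsilon\sim|\mathcal I|^{-1/2}$, where $|\mathcal I|$ is the number of images, our constant is proportional to the square root of the number of latent parameters, which grows with the number of subjects. If all constants are required to be independent of the number of subjects, the theorem is false. We show this by a lower bound that applies to every estimator. For large samples, the two bounds match up to a factor depending only on the tensor order.

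## 1 Introduction

Low-rank tensor models are widely used to separate signal from noise in biomedical images. Tang, Bi and Qu (2019) propose individualized multilayer tensor learning (IMTL), in which an image is the sum of a population layer specific to its modality, a rank-one layer specific to its subject, and noise. Their main recovery result, Theorem 1, concerns the penalized least squares estimator $\hat\Theta$ of the signal $\Theta_0$ from $|\mathcal I|$ images. It states that

$$
\mathbf P\left(|\mathcal I|^{-1/2}\|\hat\Theta-\Theta_0\|_F\ge\tau\right)\le 7\exp(-c_1|\mathcal I|\tau^2) \tag{1}
$$

for $\tau=\max(\varepsilon,\lambda^{1/2})$. Here $\lambda$ is the penalty coefficient, $c_1>0$ is a constant and $\varepsilon\sim|\mathcal I|^{-1/2}$. The dependence of the constants on the dimensions is not specified.

Bounds of this kind are usually proved by controlling the noise uniformly over the parameter space. Shen (1998) gives a general theory of exponential bounds for penalized estimators, and Tang, Bi and Qu refer to it in discussing their theorem. Their own proof is in a supplement that was not available to us. The most elementary standard alternative is to discretize the parameters and take a union bound. However, this requires bounded parameters and a control of the rounding error, and it loses a logarithmic factor; see Jain, Gutierrez and Haupt (2017) for a tensor bound of this type.

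Alternatively, one can exploit the algebraic form of the model. For the image of a polynomial map $\mathbb R^q\to\mathbb R^n$ of degree $k$, Zhang and Kileel (2023) bound covering numbers by counting connected components of real algebraic sets. Their entropy bound contains a term of order $q\log n$. The work closest to ours is Zhang and Kileel (2025), which builds on Altschuler and Parrilo (2021). Using Hilbert functions and Bézout's theorem, they reduce the normalized image to a finite norming set of log-cardinality $O(q\log(qk))$, and then take a union bound.

In this paper, we work directly with the one random direction in which the estimator errs. A tensor power of that direction lies in a fixed linear space, whose dimension is at most a number of monomials. In a linear space, the dependence between estimator and noise can be removed at the cost of the dimension. The resulting complexity term is $q\log(k+1)$.

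Both ingredients are known. The decoupling inequality comes from the analysis of Thompson sampling (Russo and Van Roy, 2016; Zhang, 2022). Passing to a high tensor power to make a dimension factor harmless is a device of Barvinok (2002), and a similar dimension count underlies the norming sets above. Our contribution is to combine them into a direct proof of (1).

The explicit constants also settle in what sense (1) is true. **The version with both constants independent of the number of subjects is false, so it is not what we prove.** Each subject brings new parameters, as in the problem of Neyman and Scott (1948), and adding subjects does not drive the error per image to zero. We prove (1) under the original assumptions, with the same prefactor and the same form of $\tau$. The number of parameters enters either the constant in $\varepsilon$ or the constant $c_1$, and we show that it cannot be removed from both. All statements about the original result refer to the arXiv version.

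Section 2 sets out the model. Section 3 states the upper and lower bounds, and Section 4 discusses their scope. The Supplementary Materials below contain all proofs.

## 2 Methodology

### 2.1 Notation and Operations

We identify a tensor with the vector of its entries, so that $\langle\cdot,\cdot\rangle$ is the Euclidean inner product and $\|\cdot\|=\|\cdot\|_F$. The largest absolute entry is $\|\cdot\|_\infty$, the outer product is $\circ$, and $\mathbf e_j$ is the $j$th coordinate vector. For $v\in\mathbb R^n$, the tensor power $v^{\otimes\ell}$ has entries $v_{j_1}\cdots v_{j_\ell}$. It satisfies $\langle u^{\otimes\ell},v^{\otimes\ell}\rangle=\langle u,v\rangle^\ell$.

### 2.2 Basic Framework and Background

Each of $N$ subjects is imaged in $M$ modalities, giving $|\mathcal I|=NM$ images of size $p_1\times\cdots\times p_D$. The data are

$$\mathcal X=\Theta_0+\mathcal N\in\mathbb R^n,\qquad n=NMp_1\cdots p_D .$$

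The IMTL signal $\Theta(\gamma)$ has entries

$$
\theta^{(m)}_{i,j_1\cdots j_D}=\sum_{r=1}^R w_{ir}\,b^{(m),1}_{j_1r}\cdots b^{(m),D}_{j_Dr}+s^1_{ij_1}\cdots s^D_{ij_D}. \tag{2}
$$

The vector $\gamma$ lists all the $w$'s, $b$'s and $s$'s, and its dimension is

$$
q=MR\sum_{d=1}^D p_d+N\Big(R+\sum_{d=1}^D p_d\Big).
$$

Thus $\gamma\mapsto\Theta(\gamma)$ is a polynomial map of degree at most $D+1$. The upper bound uses nothing else about (2).

Let $\Theta_0=\Theta(\gamma_0)$, and let $\Gamma\subseteq\mathbb R^q$ be any set containing $\gamma_0$. For example, $\Gamma$ may impose the original bounds $\|\Theta(\gamma)\|_\infty\le C_0$ and $\|\gamma\|_\infty\le C_1$. It may also require the layers $\mathcal B_r^{(m)}=b_r^{(m),1}\circ\cdots\circ b_r^{(m),D}$ and $\mathcal S_i=s_i^1\circ\cdots\circ s_i^D$ to be orthogonal. The estimator is $\hat\Theta=\Theta(\hat\gamma)$, where $\hat\gamma$ is a measurable minimizer over $\Gamma$ of

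$$
L(\gamma)=\|\mathcal X-\Theta(\gamma)\|^2+\lambda\,p(\gamma), \tag{3}
$$

with $\lambda\ge0$ and any penalty $p:\Gamma\to[0,\infty)$. The IMTL algorithm uses $p(\gamma)=\sum_{m,i,r}\langle\mathcal B_r^{(m)},\mathcal S_i\rangle^2$. The true layers are orthogonal in the IMTL model, so this penalty has $p(\gamma_0)=0$.

We impose one condition on the noise.

**(A)** There is $\kappa>0$ such that $\mathbf E\exp\langle\mathcal N,v\rangle\le\exp(\kappa^2\|v\|^2/2)$ for every $v\in\mathbb R^n$.

Tang, Bi and Qu assume independent centered noise entries and $\|\mathcal X\|_\infty\le C_2$. This implies (A) with $\kappa=C_2$, by the lemma of Hoeffding (1963): a centered variable $Y$ confined to an interval of length $2C$ satisfies $\mathbf Ee^{uY}\le e^{C^2u^2/2}$ for all real $u$. Independent $N(0,\sigma^2)$ noise satisfies (A) with $\kappa=\sigma$.

## 3 Theory

In this section, we first state two lemmas and then the recovery bound. We finish with a lower bound showing that its dependence on $q$ is necessary.

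The first lemma is the known decoupling inequality.

**Lemma 1.** *Let $a$ and $b$ be square-integrable random vectors in a Euclidean space, with any joint distribution. Suppose $b$ takes its values in a fixed subspace of dimension at most $K$. If $b'$ is a copy of $b$ independent of $a$, then*

$$\big(\mathbf E|\langle a,b\rangle|\big)^2\le K\,\mathbf E\langle a,b'\rangle^2 .$$

Applied to tensor powers, it limits how well a polynomial model can align with the noise.

**Lemma 2.** *Assume (A), and let $F:\mathbb R^q\to\mathbb R^n$ be a polynomial map of degree at most $k$, where $k\ge1$. Let $V$ be a random vector, possibly dependent on $\mathcal N$, such that $\|V\|\le1$ and every value of $V$ is a scalar multiple of some $F(\gamma)$. Then, for all $t>0$,*

$$\mathbf P\big(|\langle\mathcal N,V\rangle|\ge t\big)\le 2e\,(k+1)^q\exp\Big(-\frac{t^2}{2e\kappa^2}\Big).$$

Taking $V$ to be the direction of $\hat\Theta-\Theta_0$ gives the recovery bound.

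**Theorem 1.** *Assume (A), and set*

$$
c_1=\frac1{64e\kappa^2},\qquad
\varepsilon^2=\frac1{|\mathcal I|}\max\Big\{\frac{q\log(D+2)}{c_1},\ 2\lambda p(\gamma_0)\Big\}. \tag{4}
$$

*For every $x>0$ with $x^2\ge2\lambda p(\gamma_0)$,*

$$
\mathbf P\big(\|\hat\Theta-\Theta_0\|\ge x\big)\le 2e\,(D+2)^q\exp(-2c_1x^2). \tag{5}
$$

*Consequently, (1) holds for every $\tau\ge\varepsilon$, and in particular for $\tau=\max(\varepsilon,\lambda^{1/2})$.*

The second entry of the maximum in (4) vanishes for the IMTL penalty. More generally, it has no effect on $\max(\varepsilon,\lambda^{1/2})$ when $p(\gamma_0)\le|\mathcal I|/2$. In these cases (1) holds with $\tau=\max(\varepsilon,\lambda^{1/2})$ and

$$\varepsilon=8\kappa\sqrt{e\,q\log(D+2)}\ \,|\mathcal I|^{-1/2},$$

and the smallest radius $\tau=\varepsilon$ is attained whenever $\lambda\le\varepsilon^2$.

**Remark 1.** The dimension can instead be placed in the exponent. Let $\alpha=\log7/\log\{2e(D+2)^q\}$, which lies in $(0,1)$. A probability is at most its $\alpha$th power, so (5) gives

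$$\mathbf P\big(\|\hat\Theta-\Theta_0\|\ge x\big)\le7\exp(-2\alpha c_1x^2).$$

Hence, if $p(\gamma_0)\le|\mathcal I|/2$, then (1) also holds with $\tau=\max(|\mathcal I|^{-1/2},\lambda^{1/2})$ and with $c_1$ replaced by $2\alpha c_1$.

**Remark 2.** The proof uses only $L(\hat\gamma)\le L(\gamma_0)$, so a global minimum is not required. If $L(\hat\gamma)\le L(\gamma_0)+\eta$ for a constant $\eta\ge0$, the same proof applies with $\lambda p(\gamma_0)+\eta$ in place of $\lambda p(\gamma_0)$. If some images are missing, it applies with the loss and the error restricted to the observed entries.

Next we show that the dimension must appear somewhere. Our example also satisfies the identifiability condition in Proposition 1 of Tang, Bi and Qu. For two subjects, that condition asks that the Kruskal ranks of the $D$ matrices $[b_1^d\ \cdots\ b_R^d\ s_1^d\ s_2^d]$ sum to at least $2R+2+D$. The Kruskal rank is the largest $j$ such that every $j$ columns are linearly independent.

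**Proposition 1.** *Let $D\ge2$, $N\ge3$ and $\min_d p_d\ge R+2$, and put $h=(N-2)p_1$. Let the noise entries be independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. There are signals $\Theta_\omega$, $\omega\in\{0,1\}^h$, of the form (2) with the following properties.*

*(i) They have orthogonal layers, satisfy the identifiability condition in each modality, and obey the original bounds with $C_0=C_1=1$ and $C_2=2$.*

*(ii) Every estimator $\tilde\Theta=\tilde\Theta(\mathcal X)$ satisfies*

$$2^{-h}\sum_\omega\mathbf P_\omega\Big(\|\tilde\Theta-\Theta_\omega\|^2<\frac h{288}\Big)\le e^{-h/60}.$$

*(iii) Fix $M,R,D$ and $p_1,\dots,p_D$. For every sequence of estimators, there is one infinite sequence of subjects, with signals from this family, along which*

$$\mathbf P\Big(|\mathcal I|^{-1}\|\tilde\Theta-\Theta_0\|^2\ge\frac{p_1}{864M}\Big)\to1\qquad\text{as }N\to\infty .$$

Proposition 1 refutes (1) with constants independent of $N$. Take the IMTL penalty, $\lambda=|\mathcal I|^{-1/2}$ and any $\varepsilon\to0$. Then $\tau\to0$, so the left side of (1) tends to one by (iii). The right side is at most $7\exp(-c_1|\mathcal I|^{1/2})$, which tends to zero for fixed $c_1>0$. With the choice $\lambda\sim\varepsilon^2\sim|\mathcal I|^{-1}$, the left side still tends to one, so (1) can give no asymptotic guarantee there either.

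Proposition 1 also shows that the factor $q$ in (4) has the right order. Label the modes so that $p_1$ is largest, and suppose $N\ge MR$. Then

$$q\le(2D+1)Np_1\le(6D+3)h.$$

The example has $\kappa=1$ and $p(\gamma_0)=0$, so the upper and lower bounds on the squared error differ by a factor depending only on $D$.

## 4 Discussion

In this note, we derive the IMTL recovery bound from the degree and the number of variables of its parametrization. The same proof covers any polynomial signal model, including the CP and Tucker models, with $D+2$ replaced by one plus the degree.

The corrected rate identifies when recovery is consistent. For $p(\gamma_0)=0$ and fixed $\kappa$ and $D$, Theorem 1 bounds the error per pixel by

$$
\frac{\|\hat\Theta-\Theta_0\|^2}{NM\prod_dp_d}=O_p\left(\frac{R+\sum_dp_d}{M\prod_dp_d}+\frac{R\sum_dp_d}{N\prod_dp_d}\right).
$$

Adding subjects reduces only the second term. The first is small when the images are large in at least two modes, as in the breast cancer application, or when there are many modalities.

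We do not treat the prediction result of Tang, Bi and Qu (their Theorem 2), whose regularity conditions are stated in their supplement. Any step there that relies on the error per image vanishing as $N\to\infty$ alone would need to be revisited in view of Proposition 1.

## Supplementary Materials

Sections A.1–A.3 form the complete proof of the recovery bound. Section A.4 is independent of them.

### A.1 Proof of Lemma 1

Let $\Sigma=\mathbf E\,bb^T$, which has rank at most $K$, and let $\Sigma^+$ be its pseudoinverse. For $u\in\ker\Sigma$ we have $\mathbf E\langle u,b\rangle^2=0$, so $b$ lies in the range of $\Sigma$ almost surely. Hence $\langle a,b\rangle=\langle\Sigma^{1/2}a,(\Sigma^+)^{1/2}b\rangle$ almost surely. By Cauchy–Schwarz,

$$
\big(\mathbf E|\langle a,b\rangle|\big)^2\le\mathbf E[a^T\Sigma a]\ \mathbf E[b^T\Sigma^+b]=\mathbf E\langle a,b'\rangle^2\cdot\operatorname{rank}\Sigma .\qquad\blacksquare
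$$

### A.2 Proof of Lemma 2

Let $\ell=\lfloor t^2/(2e\kappa^2)\rfloor$. If $\ell=0$, the asserted bound exceeds one, so assume $\ell\ge1$.

*Dimension.* The map $\gamma\mapsto F(\gamma)^{\otimes\ell}$ is a polynomial of degree at most $k\ell$ in $q$ variables. Its values, and hence those of $V^{\otimes\ell}$, lie in the span of its coefficient tensors. There is one coefficient for each monomial, so this span has dimension at most

$$
K=\binom{q+k\ell}{q}\le(k+1)^q(1+1/k)^{k\ell}\le(k+1)^qe^\ell .
$$

The first inequality holds because $K\big(\frac1{k+1}\big)^q\big(\frac k{k+1}\big)^{k\ell}$ is a binomial probability.

*A fixed direction.* Let $Y=\langle\mathcal N,v\rangle$ for a nonrandom $v$ with $\|v\|\le1$, and let $u=\sqrt{2\ell}/\kappa$. Apply $y\le e^{y-1}$ to $y=u|Y|/(2\ell)$. Since (A) gives $\mathbf Ee^{u|Y|}\le2e^\ell$,

$$
\mathbf EY^{2\ell}\le\Big(\frac{2\ell}{eu}\Big)^{2\ell}\,\mathbf Ee^{u|Y|}\le2\Big(\frac{2\ell\kappa^2}{e}\Big)^\ell. \tag{6}
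$$

*The random direction.* Let $G=\{|\langle\mathcal N,V\rangle|\ge t\}$. Apply Lemma 1 to $a=\mathcal N^{\otimes\ell}$ and $b=\mathbf 1_GV^{\otimes\ell}$, both of which are square-integrable. Let $(\mathbf 1_{G'},V')$ be a copy of $(\mathbf 1_G,V)$ independent of $\mathcal N$. Conditioning on this copy and using (6),

$$
\big(t^\ell\,\mathbf P(G)\big)^2\le K\,\mathbf E\big[\mathbf 1_{G'}\langle\mathcal N,V'\rangle^{2\ell}\big]\le2(k+1)^q(2\ell\kappa^2)^\ell\,\mathbf P(G).
$$

Since $2\ell\kappa^2/t^2\le1/e$, we get $\mathbf P(G)\le2(k+1)^qe^{-\ell}$. The claim follows from $\ell>t^2/(2e\kappa^2)-1$. $\blacksquare$

### A.3 Proof of Theorem 1

Write $\Delta=\hat\Theta-\Theta_0$, and let $V=\Delta/\|\Delta\|$, with $V=0$ if $\Delta=0$. Expanding $L(\hat\gamma)\le L(\gamma_0)$ in (3) and using $p\ge0$ gives

$$
\|\Delta\|^2\le2\langle\mathcal N,\Delta\rangle+\lambda p(\gamma_0)\le2\langle\mathcal N,\Delta\rangle+x^2/2 .
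$$

Thus $\|\Delta\|\ge x$ implies $\langle\mathcal N,V\rangle\ge\|\Delta\|/4\ge x/4$. Lemma 2 with $F(\gamma)=\Theta(\gamma)-\Theta_0$, $k=D+1$ and $t=x/4$ gives (5).

For $\tau\ge\varepsilon$, take $x=|\mathcal I|^{1/2}\tau$. By (4), $x^2\ge2\lambda p(\gamma_0)$ and $(D+2)^q\le\exp(c_1x^2)$. Since $2e<7$, (5) implies (1). $\blacksquare$

### A.4 Proof of Proposition 1

We use the hypercube method of Assouad (1983); see also Tsybakov (2009, Chapter 2).

*Part (i).* Fix any weights $w_{ir}\in[-1,1]$. For all $m$, $r$ and $d$, set

$$b_r^{(m),d}=\mathbf e_r,\qquad s_1^d=\mathbf e_{R+1},\qquad s_2^d=\mathbf e_{R+2}.$$

Let $\delta=1/(2\sqrt M)$. For $3\le i\le N$, set

$$
s^1_{ij}=1-\delta\omega_{ij}\quad(1\le j\le p_1),\qquad s_i^d=\mathbf e_{R+1}\quad(d\ge2).
$$

The second index shows that $\mathcal B_1^{(m)},\dots,\mathcal B_R^{(m)}$ and $\mathcal S_i$ have pairwise disjoint supports. This gives orthogonality and the three bounds. Each matrix in the identifiability condition equals $[\mathbf e_1\ \cdots\ \mathbf e_{R+2}]$. The condition therefore holds, because

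$$D(R+2)-(2R+2+D)=(D-2)(R+1)\ge0.$$

*Part (ii).* The bit $\omega_{ij}$ affects only the block

$$Y_{ij}=\big(X^{(m)}_{i,j,R+1,\dots,R+1}\big)_{m=1}^M,$$

and these blocks are disjoint. The two possible means of a block are at distance $\delta\sqrt M=1/2$. Decode each bit by choosing the mean nearer to the corresponding block of $\tilde\Theta$, with ties resolved as $0$. If $H$ is the number of wrong bits, then

$$
\|\tilde\Theta-\Theta_\omega\|^2\ge H/16. \tag{7}
$$

Let $g_0$ and $g_1$ be the two densities of a block, and let $\phi$ be the square root of the noise density. The function $\phi$ is absolutely continuous on $\mathbb R$ with $\|\phi'\|_{L^2}^2=\pi^2/4$. Using $\|\phi(\cdot+\delta)-\phi\|_{L^2}\le\delta\|\phi'\|_{L^2}$, we obtain

$$
\int\sqrt{g_0g_1}=\Big(1-\tfrac12\|\phi(\cdot+\delta)-\phi\|_{L^2}^2\Big)^M\ge\Big(1-\frac{\pi^2}{32M}\Big)^M\ge1-\frac{\pi^2}{32}\ge\frac23 .
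$$

By Cauchy–Schwarz,

$$\Big(\int\sqrt{g_0g_1}\Big)^2\le\int\min(g_0,g_1)\int\max(g_0,g_1)\le2\int\min(g_0,g_1).$$

Hence $\int\min(g_0,g_1)\ge2/9$.

Now draw $\omega$ uniformly. Given $\mathcal X$, the bits are independent, and bit $(i,j)$ is decoded wrongly with probability at least

$$\xi_{ij}=\frac{\min(g_0,g_1)}{g_0+g_1}(Y_{ij}).$$

The $\xi_{ij}$ are independent, with mean $\frac12\int\min(g_0,g_1)\ge1/9$. Therefore

$$
\mathbf E\,2^{-H}\le\mathbf E\prod_{i,j}\big(1-\xi_{ij}/2\big)\le e^{-h/18}.
$$

Markov's inequality gives $\mathbf P(H<h/18)\le(2/e)^{h/18}\le e^{-h/60}$. Together with (7), this proves (ii).

*Part (iii).* Draw independent uniform bits $\omega_{ij}$ for all $i\ge3$. Let $u_N(\omega)$ be the probability $\mathbf P_\omega(\cdot)$ in (ii) for the first $N$ subjects. By (ii), $\sum_N\mathbf E\,u_N(\omega)<\infty$, so $u_N(\omega)\to0$ for almost every $\omega$. Fix one such $\omega$. The claim follows because $h/(288NM)\ge p_1/(864M)$ for $N\ge3$. $\blacksquare$
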